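# Synthesis of Deceptive Strategies in Stochastic Games with Unobserved Actions: The Exact Exponent of Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In action deception, Player 1 (P1) profits from actions that Player 2 (P2) does not know she has. Kulkarni and Fu studied almost-sure deception in deterministic turn-based games with visible actions, and asked about stochastic games in which P2 sees only the states. We treat finite concurrent stochastic reachability games in which P2 sees the states and an arbitrary signal of P1's action. P2 follows a known finite inference graph and a known memoryless strategy until a statistical test tells him to abandon them. The test is unknown to P1, and is restricted only by having false-alarm probability at most $\alpha$.

We establish three results. (1) We characterize P1's optimal winning probability for $\alpha=0$. At every state where deception helps, raising the level to a small $\alpha$ costs her $\alpha^{\theta}$ up to polylogarithmic factors, for an exponent $\theta\in(0,1]$ that we determine exactly. (2) Given the explicit hypergame and the non-deceptive values, all rational, $\theta$ can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. (3) Almost-sure deception against one specified test is undecidable, already for tests that track two likelihood ratios.

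## 1. Introduction

Consider a game on a finite graph in which P1 (she) wants to visit a final state and P2 (he) wants to stop her. If P2 underestimates her action set, some moves that look safe to him are not. Kulkarni and Fu (2020, 2021) model this by a *dynamic hypergame*, the product of the game with an inference graph that records P2's perception. Their games are deterministic and turn-based, and P2 sees every action. They show that deception does not enlarge the sure winning region but can enlarge the almost-sure winning region, and they propose an algorithm for the latter.

Their conclusion raises the case of stochastic games in which P2 observes states but not actions. There, a private action can pass for a lucky outcome of a public one, but a long run of luck is evidence against P1. We therefore ask: *how much can P1 gain from deception if P2 may use any valid statistical test?*

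We call such a test an *audit*. Let $W_\alpha(v)$ be P1's optimal winning probability from a hypergame state $v$ against all audits with false-alarm probability at most $\alpha$. We assume that P1 knows P2's inference graph and the memoryless strategy he uses before an alarm. After an alarm he may do anything.

We first characterize $W_0$ and its value-one region (Theorem 1). This includes the almost-sure problem of Kulkarni and Fu as a special case. Our main result (Theorem 2) is that, whenever $W_0(v)$ exceeds the non-deceptive value,

$$c\,\frac{\alpha^{\theta(v)}}{\log^{n-1}(1/\alpha)}\;\le\;W_0(v)-W_\alpha(v)\;\le\;C\,\alpha^{\theta(v)}\log^{n-1}(1/\alpha)$$

for small $\alpha$. Here $n$ is the number of such states, $c,C>0$ are explicit, and $\theta(v)>0$ is the threshold of a finite system of inequalities. No irreducibility is assumed. The lower bound uses an audit that does not depend on P1's strategy. Examples show that randomization can be necessary and that logarithmic factors occur.

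For rational data, and given the non-deceptive values, Theorem 3 approximates $\theta(v)$ by convex programming. Theorem 4 shows that the other natural extension of the problem, in which P1 is told the audit, is undecidable.

### 1.1 Related Work

The closest later work is by Shi, Han, and Fu (2023), who study action deception in concurrent stochastic games with unobserved actions. They fix a CUSUM detector, let P1 switch once between two given strategies, and obtain a lower bound on the value of deception. We optimize over all strategies and all audits and obtain matching exponents. The two models are not nested: theirs allows discounting, and a CUSUM detector need not have a small false-alarm probability over an unbounded horizon.

In Markov decision processes (MDPs), Karabag, Ornik, and Topcu (2019) minimize the Kullback–Leibler divergence from a reference policy. Ma et al. (2023) compute locally optimal covert policies against a likelihood-ratio test under partial observation. Santi et al. (2025) and the preprint arXiv:2612.48345 study detection as the number of samples grows. In our problem the play determines the number of samples, and P2's null hypothesis contains every strategy built from the actions he accounts for.

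Several of our tools are known. Testing by betting goes back to Ville (1939), and Gauthier, Bach, and Jordan (2026) use it to detect deviations in games. Kurečka et al. (2026) prove that betting monitors dominate all valid monitors of polytopic models, and the proof of Lemma 5 uses the same principle. Power moments of bets are dual to Rényi divergences (Larsson, Ramdas, & Ruf, 2025), which for two fixed Markov chains are governed by a spectral radius (Rached, Alajaji, & Campbell, 2001). Lemma 3 is a nonlinear Collatz–Wielandt alternative (Nussbaum, 1986).

**Structure of this paper.** Section 2 recalls stochastic games, Section 3 describes the information structure, and Section 4 defines hypergames and audits. Section 5 treats sure and almost-sure winning at level zero. Section 6 proves the main theorem, and Section 7 contains the computational results. Section 8 concludes.

## 2. Preliminaries

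**Notation.** $\mathrm{Dist}(X)$ is the set of probability distributions on $X$. Logarithms are natural. Inequalities between functions, including strict ones, are pointwise. We use Ville's inequality: a nonnegative supermartingale that starts at $\alpha$ ever reaches $1$ with probability at most $\alpha$.

**Definition 1 (Stochastic Reachability Game).** A game is a tuple $\mathcal G=\langle S,A_1,A_2,\Sigma,T,F\rangle$ with finite sets of states $S$, actions $A_1,A_2$ and signals $\Sigma$, and a set $F\subseteq S$ of absorbing final states. At $s$ the players simultaneously choose $a$ and $b$ from nonempty sets $A_1(s)$ and $A_2(s)$. A pair $(\sigma,s')$ is then drawn from $T(s,a,b)\in\mathrm{Dist}(\Sigma\times S)$. The triple $e=(b,\sigma,s')$ is the *observation*.

Strategies may randomize and may depend on all past observations. P1 also remembers her own actions. Visible actions correspond to $\sigma=a$, and unobserved actions to $|\Sigma|=1$. A game is *turn-based* if at each state at most one player has a choice.

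Let $\mathrm{val}(s)$ be the value of the probability of visiting $F$. We use three standard facts (Everett, 1957; Condon, 1992; de Alfaro & Majumdar, 2004).

- **(F1)** For each $\varepsilon>0$, P1 has a memoryless strategy that guarantees $\mathrm{val}(s)-\varepsilon$ from every $s$.
- **(F2)** P2 has a memoryless strategy under which $\mathrm{val}$ of the current state is a supermartingale, whatever P1 does.
- **(F3)** In a turn-based game, P1 has a deterministic memoryless optimal strategy.

These strategies are memoryless, so $\mathrm{val}$ does not depend on the signals.

**Example 1 (Part A).** Take $|\Sigma|=1$ and $F=\{s_0\}$, and let $d$ be a non-final sink.

- At $s_2$, P2 moves to $s_1$ or $s_3$.
- At $s_1$, P1's action $a$ returns to $s_2$, and her actions $c_L,c_R$ lead to $s_0$.
- At $s_3$, action $a$ leads to $s_L,s_R,d$ with probabilities $\frac14,\frac14,\frac12$. Actions $c_L$ and $c_R$ lead to $s_L$ and $s_R$, respectively.
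- Both $s_L$ and $s_R$ return to $s_2$.

The value is $1$ at $s_0,s_1$ and $0$ elsewhere, since P2 can avoid $s_1$.

## 3. Games with Private and Unobserved Actions

A *perception* is a set $X\subseteq A_1$ that meets every $A_1(s)$. Restricting P1 to $X$ gives a game with value $\mathrm{val}_X\le\mathrm{val}$.

**Definition 2 (Perceptually Permissive Action).** An action $b$ is permissive at $s$ under $X$ if it lies in the support of a mixed action of P2 that, against every action in $X\cap A_1(s)$, keeps the expected next value of $\mathrm{val}_X$ at most $\mathrm{val}_X(s)$. The set of these actions is $M_X(s)$.

On P2's perceived winning region in a deterministic turn-based game, this agrees with the definition of Kulkarni and Fu.

**Definition 3 (Inference Graph).** An inference graph consists of a finite set $\Gamma$, a perception $X_\gamma$ for each $\gamma\in\Gamma$, and an update function $E(\gamma,s,e)\in\Gamma$.

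**Assumption 1 (Information Structure).** Until he raises an alarm, P2 updates $\gamma$ by the inference graph and plays a memoryless strategy $\mu$, where $\mu(s,\gamma)$ has support $M_{X_\gamma}(s)$. P1 knows the game, the inference graph, its initial vertex and $\mu$.

**Example 1 (Part B).** Let $\Gamma$ have one vertex, with perception $\{a\}$. P2 believes that $s_0$ is unreachable, so both moves at $s_2$ are permissive. Let $\mu$ choose them with equal probability. P1 can now use $c_L$ or $c_R$ at $s_3$ without producing any outcome that P2 considers impossible.

## 4. Dynamic Hypergame with Audits

**Definition 4 (Dynamic Hypergame).** The hypergame has states $V=S\times\Gamma$. For $v=(s,\gamma)$ and $e=(b,\sigma,s')$, put

$$\Delta(v,e)=(s',E(\gamma,s,e)),\qquad P(e\mid v,a)=\mu(v)(b)\,T(s,a,b)(\sigma,s'),$$

and $\mathrm{val}(v)=\mathrm{val}(s)$. Each $v$ also has a nonempty set $O(v)\subseteq A_1(s)$ of *overt* actions. A strategy of P1 is *honest* if it uses only overt actions.

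The overt actions are those that P2's inference graph accounts for: the actions in $X_\gamma$, and those that the signal identifies. Our proofs hold for any choice of $O$.

**Definition 5 (Audit).** An audit assigns to each history $h$ of observations a probability $\zeta(h)$ of raising the alarm at $h$, if it has not been raised earlier. It has *level* $\alpha$ at $v$ if, from $v$ and against every honest strategy, the alarm is ever raised with probability at most $\alpha$. An *$\alpha$-opponent* runs such an audit, plays $\mu$ until the alarm, and plays an arbitrary strategy afterwards.

Audits may use unbounded memory and need not be computable. P1 is not told when the alarm is raised.

**Problem 1.** Determine

$$W_\alpha(v)=\sup_{\text{strategies of P1}}\ \inf_{\alpha\text{-opponents}}\Pr\nolimits_v(F\text{ is visited})$$

at $\alpha=0$ and asymptotically as $\alpha\to0$, and synthesize the corresponding strategies.

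When actions are visible, every action is overt, so the only behavior of a $0$-opponent is $\mu$. Hence the setting of Kulkarni and Fu is the deterministic turn-based case with visible actions and $\alpha=0$.

## 5. Synthesis of Deceptive Sure and Almost-Sure Winning Strategies

### 5.1 Sure Winning

A state $v$ is *deceptively sure winning* if P1 has a strategy under which every run compatible with $\mu$ visits $F$.

**Proposition 1.** No state of value $0$ is deceptively sure winning. A state of value $1/2$ can be, even in a turn-based game.

*Proof.* By (F2), at each state of value $0$ some action $b$ keeps the value at $0$ whatever P1 plays. Since $\mathrm{val}_X\le\mathrm{val}$, this action is permissive under every perception. So some compatible run avoids $F$.

For the second claim, give P2 two moves. The first is a fair lottery between $F$ and a sink. The second leads to a state where P1's public action goes to the sink and her private action goes to $F$. The value is $1/2$, and only the second move is permissive. ∎

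Deterministic turn-based games have only the values $0$ and $1$. Thus we recover the sure-winning theorem of Kulkarni and Fu (2021), and see that it fails for stochastic games.

### 5.2 The Value at Level Zero

An observation is *plausible* at $v$ if some overt action gives it positive probability, and *exposing* otherwise.

Consider the following MDP on $V$. At $v$, P1 either stops and receives $\mathrm{val}(v)$, or plays an action against $\mu$. An exposing observation $e$ ends the process with payoff $\mathrm{val}(\Delta(v,e))$. An endless play pays $0$. Reading payoffs as lotteries makes this a reachability problem. So it has a deterministic memoryless optimal strategy $\pi^\circ$, and its value $w$ is the least nonnegative solution of

$$w(v)=\max\Big\{\mathrm{val}(v),\ \max_a\sum_eP(e\mid v,a)\,w(v,e)\Big\}\tag{1}$$

(Baier & Katoen, 2008, Section 10.6). Here $w(v,e)$ is $w(\Delta(v,e))$ for plausible $e$ and $\mathrm{val}(\Delta(v,e))$ for exposing $e$.

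Put
$$D=\{v:w(v)>\mathrm{val}(v)\},\qquad n=|D|.$$
At $u\in D$, an action is *optimal* if its sum in (1) equals $w(u)$. An observation is *terminal* if it is exposing or leads outside $D$. For terminal $e$ we have $w(u,e)=\mathrm{val}(\Delta(u,e))$.

On $D$, the strategy $\pi^\circ$ never stops and uses only optimal actions. It produces a terminal observation almost surely, since a recurrent class without one would have $w=0$.

Let $\kappa>0$ be the smallest of the numbers $w(u)-\mathrm{val}(u)$ for $u\in D$ and of the amounts by which non-optimal actions in $D$ fall short in (1). Call an opponent *strict* if he raises the alarm no later than the first exposing observation, and uses (F2) after any alarm. For a play starting in $D$, let $\mathcal C$ be the event that a terminal observation occurs with no earlier alarm and no earlier non-optimal action.

**Lemma 1.**

(a) Let $v\in D$. Suppose P1 uses optimal actions until the first terminal observation, which occurs almost surely against $\mu$, and then uses (F1). Against any audit, she wins with probability at least
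$$w(v)-\varepsilon-\Pr(\text{alarm before the first terminal observation}).$$

(b) Against a strict opponent, every strategy wins from $v$ with probability at most $w(v)$. If $v\in D$, the bound improves to $w(v)-\kappa\Pr(\mathcal C^c)$.

*Proof.* (a) Couple the play with one in which the alarm is ignored. In that play the values $w(u,e)$ form a bounded martingale up to the terminal observation. So the state then reached has expected $\mathrm{val}$ equal to $w(v)$. The two plays agree up to that moment unless the alarm comes first.

(b) Let $Y$ be $w$ of the current state before the alarm, and $\mathrm{val}$ of the current state after it. Treat an exposing observation and its alarm as one step. By (1) and (F2), $Y$ is a supermartingale in $[0,1]$. Its limit $Y_\infty$ equals $1$ if $F$ is visited, which gives the first bound.

Let $\mathcal C'$ be the event that an alarm or a non-optimal action occurs before any terminal observation. Conditional on the first such decision, $Y$ drops by at least $\kappa$ in expectation. Hence $\mathbb E Y_\infty\le w(v)-\kappa\Pr(\mathcal C')$. On $\mathcal C^c\setminus\mathcal C'$, the play stays in $D$ forever without an alarm, so $F$ is not visited and $Y_\infty\ge\kappa$. The second bound follows. ∎

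Let $Z_0=\{v:\mathrm{val}(v)=1\}$. Define $\mathsf{APre}(Y,Z)$ as the set of states having an action with two properties:

- each possible observation leads into $Z_0$, or is plausible and leads into $Y$;
- some possible observation leads into $Z$.

**Algorithm 1 (Deceptive almost-sure winning region).** Start with $Y=V$. Compute the least set $Z$ with $Z=Z_0\cup\mathsf{APre}(Y,Z)$. If $Z=Y$, return it. Otherwise set $Y=Z$ and repeat.

**Theorem 1.** Under Assumption 1, $W_0=w$, and $W_\alpha=\mathrm{val}$ outside $D$ for all $\alpha$. Given the hypergame and $Z_0$, Algorithm 1 returns $\{v:W_0(v)=1\}$ in polynomial time. In a turn-based game, one deterministic memoryless strategy wins almost surely from this set against all $0$-opponents, for every $\mu$ with the prescribed supports.

*Proof.* The strict opponent who raises the alarm only at exposing observations has level $0$. With (F1) and Lemma 1(b), this gives $\mathrm{val}\le W_\alpha\le w$.

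Every history of plausible observations has positive probability when P1 chooses uniformly among overt actions. So a level-$0$ audit never raises the alarm before an exposing observation. Lemma 1(a) for $\pi^\circ$ now gives $W_0\ge w$ on $D$.

Algorithm 1 is the standard almost-sure reachability algorithm for the MDP above, and it depends only on supports. For the last claim, choose at each state outside $Z_0$ an action that witnessed its entry into $Z$ in the final round. The play then reaches $Z_0$ almost surely with no earlier alarm. There P1 uses (F3), which keeps the play in $Z_0$. ∎

**Remark.** Algorithm 3 of Kulkarni and Fu (2021) can return too large a set. Add to their Example 1 a P2 state $y$ that leads to $s_2$ or to a non-final sink. Add also a P1 state $x$ with a public self-loop and a public move to $y$. Their algorithm keeps $x$, with the initial perception, because of the self-loop. Yet P1 can reach $F$ from $x$ only by risking the sink. Algorithm 1 removes $x$.

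## 6. Synthesis of Deceptive Strategies against All Audits

Assume $D\ne\emptyset$. Let $p$ be the least positive value of $P(e\mid u,a)$ with $u\in D$. For $\delta\in(0,1)$, write $\Lambda=1/(p\delta)$.

### 6.1 The Deception Exponent

**Definition 6 (Bet).** A bet at $u\in D$ is a function $r\ge0$ on the plausible observations such that $\sum_eP(e\mid u,a)\,r(e)\le1$ for all $a\in O(u)$.

The bets form a compact convex set that contains $r\equiv1$. Every bet satisfies $r\le1/p$.

For $U\subseteq D$, let $A_U(u)$ be the set of optimal actions whose possible non-terminal observations all lead into $U$. A nonempty $U$ is *closed* if $A_U(u)\ne\emptyset$ for all $u\in U$. In particular, $D$ is closed. Functions on $U$ are extended by zero. For $\theta\in(0,1)$, closed $U$ and $g\ge0$, define

$$L_\theta(u,a,r,g)=\sum_{e\text{ non-terminal}}P(e\mid u,a)\,r(e)^\theta\,g(\Delta(u,e)),$$

$$\Phi^U_\theta g(u)=\max_r\min_{a\in A_U(u)}L_\theta(u,a,r,g)=\min_{\pi\in\mathrm{Dist}(A_U(u))}\max_r\sum_a\pi(a)L_\theta(u,a,r,g).\tag{2}$$

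The last equality is the minimax theorem, since $L_\theta$ is continuous and concave in $r$. The map $\Phi^U_\theta$ is continuous, monotone and positively homogeneous.

**Definition 7 (Deception Exponent).** A closed set $U$ is *$\theta$-stealthy* if $\Phi_\theta^Uf<f$ for some $f:U\to(0,\infty)$. For $v\in D$, let
$$\theta(v)=\sup\{\theta\in(0,1):v\text{ lies in a }\theta\text{-stealthy set}\}.$$

The exponent is positive. Indeed, let $f$ be the expected time to a terminal observation under $\pi^\circ$. Then $\Phi^D_\theta f\le p^{-\theta}(f-1)<f$ for small $\theta$.

**Lemma 2.** Let $0<\theta<\theta'<1$ and let $r$ be a bet. There is a bet $r'\ge\theta'-\theta$ with $(r')^{\theta'}\ge r^\theta$. Consequently, a $\theta'$-stealthy set is $\theta$-stealthy.

*Proof.* Take $r'=(\theta/\theta')r+1-\theta/\theta'$ and apply the weighted AM–GM inequality. It follows that $\Phi^U_\theta\le\Phi^U_{\theta'}$. ∎

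**Lemma 3.** A closed set $U$ fails to be $\theta$-stealthy if and only if $\Phi_\theta^Ug\ge g$ for some nonzero $g\ge0$ on $U$.

*Proof.* Write $\Phi=\Phi^U_\theta$. Suppose that both $g$ and a positive $f>\Phi f$ exist, and put $c=\max g/f>0$. Then $g\le\Phi g\le c\,\Phi f<cf$, which fails where the maximum is attained.

Conversely, let $\eta>0$. Brouwer's theorem, applied to $f\mapsto(\Phi f+\eta)/\|\Phi f+\eta\|_1$, gives a positive $f_\eta$ in the unit simplex with $\Phi f_\eta+\eta=\rho_\eta f_\eta$. If $U$ is not stealthy, then $\rho_\eta>1$ for every $\eta$. Any limit point of $f_\eta$ as $\eta\to0$ is then a suitable $g$. ∎

### 6.2 P1's Strategy

The first step is to bound how fast the function $f$ must grow as $\theta$ approaches the threshold.

**Lemma 4.** Let $\theta,\delta>0$ with $\theta+\delta<1$, and let $U$ be $(\theta+\delta)$-stealthy.

(a) If $f\ge0$ and $f\le\max\{1,\Phi^U_\theta f\}$ on $U$, then $f\le\Lambda^{n-1}$.

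(b) Some $f$ on $U$ satisfies $1\le f\le2\Lambda^{n-1}$ and $\Phi^U_\theta f<f$.

*Proof.* (a) By Lemmas 2 and 3, $f\le1$ at some state of $U$. Suppose $\max f>\Lambda^{n-1}$. Then two consecutive values of $\max\{1,f\}$ have ratio greater than $\Lambda$. Let $U^+$ be the set of states above this gap, and put $k=(\theta+\delta)/\theta$.

Fix $u\in U^+$. Since $f(u)>1$, some bet $r$ has $L_\theta(u,a,r,f)\ge f(u)$ for all $a\in A_U(u)$. Put $y(e)=r(e)^\theta f(\Delta(u,e))/f(u)$ for non-terminal $e$, and $y(e)=0$ for terminal $e$. Call $e$ *high* if it is non-terminal and leads into $U^+$.

If $e$ is not high, then $y(e)\le1/(p\Lambda)=\delta\le1-1/k$, so $1+k(y(e)-1)\le0$. If $e$ is high, Bernoulli's inequality gives $y(e)^k\ge1+k(y(e)-1)$. Therefore, for $a\in A_U(u)$,

$$\sum_{e\text{ high}}P(e\mid u,a)\,y(e)^k\ \ge\ 1+k\Big(\sum_eP(e\mid u,a)\,y(e)-1\Big)\ \ge\ 1.$$

So $g=f^k\mathbf 1_{U^+}$ satisfies $\Phi^U_{\theta+\delta}g\ge g$, contradicting Lemma 3.

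(b) By Lemma 2 and scaling, some $\bar f$ satisfies $\bar f\ge1+\Phi^U_\theta\bar f$. For $\eta\in(0,1]$, the continuous map $f\mapsto\max\{1,\eta+\Phi^U_\theta f\}$ preserves the box $1\le f\le\bar f$. It has a fixed point $f_\eta$, and $\Phi^U_\theta f_\eta<f_\eta$. Every limit point as $\eta\to0$ satisfies the hypothesis of (a). Hence $f_\eta\le2\Lambda^{n-1}$ for some $\eta$. ∎

**Lemma 5.** Let $U$ be closed, $v\in U$, $f\ge1$ and $\Phi_\theta^Uf<f$. Let $\pi$ be the memoryless strategy that attains the minimum in (2) for $f$. From $v$, it produces a terminal observation almost surely against $\mu$. For every $\alpha$ and every level-$\alpha$ audit, the alarm precedes that observation with probability at most $f(v)\alpha^\theta$.

*Proof.* The play stays in $U$ until a terminal observation. Choose $\rho<1$ with $\Phi_\theta^Uf\le\rho f$. Using $r\equiv1$ in (2) shows that the first $t$ observations are all non-terminal with probability at most $\rho^tf(v)$.

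Fix an audit $\zeta$. Let $K(h)$ be the supremum, over honest continuations from $h$, of the probability of an alarm at $h$ or later, given no earlier alarm. Then $K\le\alpha$ at the empty history. If $h$ ends in $u$, then

$$K(h)\ge\zeta(h)+(1-\zeta(h))J(h),\qquad\text{where } J(h)=\max_{a\in O(u)}\sum_eP(e\mid u,a)K(he).$$

If $J(h)>0$, then $r(e)=K(he)/J(h)$ is a bet. If $J(h)=0$, then $K(he)=0$ for all plausible $e$. In both cases (2) gives

$$\sum_a\pi(u)(a)\sum_{e\text{ non-terminal}}P(e\mid u,a)\,K(he)^\theta f(\Delta(u,e))\le J(h)^\theta f(u).$$

Let $q_t(h)$ be the probability under $\pi$ that one of the next $t$ audit decisions raises the alarm before any terminal observation. We show by induction that $q_t(h)\le K(h)^\theta f(u)$. This is clear for $t=0$. For the step, the last display, $f\ge1$ and concavity give

$$q_{t+1}(h)\le\zeta(h)+(1-\zeta(h))J(h)^\theta f(u)\le\big(\zeta(h)+(1-\zeta(h))J(h)\big)^\theta f(u)\le K(h)^\theta f(u).$$

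Now let $t\to\infty$. ∎

### 6.3 P2's Audit

Lemma 3 supplies a function $g$ that may vanish at the initial state. We need one that is not too small there.

**Lemma 6.** Let $v\in D$, $\delta>0$ and $\theta(v)+\delta<\theta<1$. There is $g:D\to[0,1]$ with $\Phi^D_\theta g\ge g$ and $g(v)\ge\Lambda^{1-n}$.

*Proof.* Call $g\ge0$ *hedged* if each $u\in D$ has a bet $r\ge\delta$ with $L_\theta(u,a,r,g)\ge g(u)$ for all optimal $a$. The zero function is hedged. Choose a hedged $g$ with maximal support, and let $U\subseteq D$ be its zero set.

Suppose $v\in U$. Then $U$ is not $(\theta-\delta)$-stealthy. We claim there are a nonzero $g'\ge0$ on $U$ and bets $r_u\ge\delta$ such that
$$L_\theta(u,a,r_u,g')\ge g'(u)\qquad(u\in U,\ a\in A_U(u)).$$
If $U$ is closed, this follows from Lemmas 3 and 2. Otherwise take $r_u\equiv1$, and let $g'$ be the indicator of a state with $A_U(u)=\emptyset$.

An optimal action outside $A_U(u)$ has a possible non-terminal observation leading into the support of $g$. For such an action, $L_\theta(u,a,r_u,g)>0$. Hence $g+\eta g'$ is hedged for small $\eta>0$, contradicting maximality. So $g(v)>0$.

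Next, list the distinct positive values of $g$ in increasing order. Reduce to $\Lambda$ every consecutive ratio that exceeds $\Lambda$, keep the other ratios, and scale the maximum to $1$. The resulting function $\tilde g$ has $\tilde g(v)\ge\Lambda^{1-n}$.

The same bets work for $\tilde g$. Fix $u$ in the support and an optimal action. If a possible non-terminal observation leads to $u'$ with $\tilde g(u')\ge\Lambda\tilde g(u)$, that term alone is at least $p\delta^\theta\Lambda\tilde g(u)\ge\tilde g(u)$. Otherwise no reduced gap separates $u$ from a successor above it. Then $\tilde g(u')/\tilde g(u)\ge g(u')/g(u)$ for every successor $u'$ in the sum, so the inequality is preserved. ∎

**Lemma 7.** Let $g:D\to[0,1]$ satisfy $\Phi_\theta^Dg\ge g$, and let $v\in D$ and $\alpha\in(0,1)$. Some $\alpha$-opponent holds every strategy of P1 to winning probability at most $w(v)-\kappa p\,g(v)\alpha^\theta$.

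*Proof.* Let $r_u$ attain the outer maximum in (2) for $g$. P2 starts with wealth $K=\alpha$. On observing $e$ at $u$, he multiplies $K$ by $r_u(e)$, taking this factor to be $0$ if $e$ is exposing. After the first terminal observation he stops betting. He raises the alarm when $K\ge1$ or at any exposing observation, and then uses (F2).

Under honest play, $K$ is a supermartingale and exposing observations have probability zero. By Ville's inequality, this strict opponent has level $\alpha$.

Now fix any strategy of P1 and follow the process $K^\theta g(u)$, where $u$ is the current state. Stop it at the first terminal observation, alarm, or choice of a non-optimal action. In the first case set it to $0$, and in the other two freeze it. It is a submartingale bounded by $1/p$, and its limit is $0$ on $\mathcal C$. Hence $\alpha^\theta g(v)\le\Pr(\mathcal C^c)/p$, and Lemma 1(b) applies. ∎

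### 6.4 The Cost of Being Audited

**Theorem 2.** Under Assumption 1, let $v\in D$. Then $\theta(v)\in(0,1]$, and for all sufficiently small $\alpha>0$,

$$\frac{\kappa p}{8}\Big(\frac{p}{\log(1/\alpha)}\Big)^{n-1}\alpha^{\theta(v)}\ \le\ W_0(v)-W_\alpha(v)\ \le\ 15\Big(\frac{\log(1/\alpha)}{p}\Big)^{n-1}\alpha^{\theta(v)}.$$

For each such $\alpha$, one opponent enforces the lower bound against all strategies of P1.

Moreover, for each $\theta\in(0,\theta(v))$ there are a constant $C_\theta$ and a memoryless randomized strategy with the following property. If P1 plays it until the first terminal observation and then uses (F1), she guarantees $W_0(v)-C_\theta\alpha^\theta-\varepsilon$ for all levels $\alpha$ simultaneously.

*Proof.* Put $\delta=1/\log(1/\alpha)$, so that $\alpha^{-2\delta}=\exp(2)<7.5$.

For the upper bound, take $\theta=\theta(v)-2\delta$, which is positive for small $\alpha$. By Lemma 2, $v$ lies in a $(\theta+\delta)$-stealthy set. Lemmas 4(b), 5 and 1(a) give $w(v)-W_\alpha(v)\le2\Lambda^{n-1}\alpha^\theta$.

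For the lower bound, first suppose $\theta(v)<1$. Take $\theta=\theta(v)+2\delta$, which is less than $1$ for small $\alpha$. Lemmas 6 and 7 give a loss of at least $\kappa p\Lambda^{1-n}\alpha^\theta$. If $\theta(v)=1$, use the strict opponent who raises the alarm at the start with probability $\alpha$, and otherwise only at exposing observations. By Lemma 1(b), the loss is at least $\kappa\alpha$.

The last claim follows from Lemmas 2, 5 and 1(a). ∎

**Example 1 (Part C).** Here $D=\{s_2,s_3,s_L,s_R\}$ and $w=1$ on $D$. The optimal actions at $s_3$ are $c_L$ and $c_R$. If $f(s_L)=f(s_R)$, then

$$\Phi_\theta^Df(s_2)=2^{\theta-1}f(s_3),\qquad\Phi_\theta^Df(s_3)=2^\theta f(s_L),\qquad\Phi_\theta^Df(s_L)=\Phi_\theta^Df(s_R)=f(s_2).$$

The factors around the cycle multiply to $2^{2\theta-1}$. So $D$ is stealthy for $\theta<1/2$. For $\theta\ge1/2$ there is a positive $g\le\Phi_\theta^Dg$, and by Lemma 3 its restrictions rule out every closed set. Thus $W_\alpha(s_2)=1-\alpha^{1/2+o(1)}$.

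Randomization is necessary for this rate, in contrast with Theorem 1. Fix any deterministic strategy, put $k=\lceil\log_8(1/\alpha)\rceil$, and suppose that P2's first $k$ choices are $s_3$. If P1 uses $a$ on one of these visits, she reaches $d$ with overall probability at least $2^{-k-1}$. Otherwise she produces one fixed history of probability $2^{-k}$. Its honest probability is $8^{-k}\le\alpha$, so an audit may raise the alarm on it. Either way she loses at least $\alpha^{1/3}/4$.

**Example 2 (Logarithmic factors occur).** Modify Example 1 so that P2's move to $s_3$ becomes a self-loop at $s_2$. Precede $s_2$ by a chain $t_1,\dots,t_m$. At each $t_i$, action $a$ stays, advances or enters $d$ with probabilities $\frac14,\frac14,\frac12$. A private action stays or advances with probability $\frac12$ each.

For $\theta<1/2$, a function $f$ that decreases fast enough along the chain shows that $D$ is stealthy. For $\theta\ge1/2$, Lemma 3 applies to the indicator of $t_1$. So $\theta(t_1)=1/2$.

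Let P2 raise the alarm if the play is still in the chain after $k$ steps, and put $N_k=\sum_{j<m}\binom kj$. This audit has level $\alpha=4^{-k}N_k$. Using $a$ in the chain loses with probability at least $\frac12$, so every strategy loses at least $2^{-k-1}N_k$. This is of order $\alpha^{1/2}\log^{(m-1)/2}(1/\alpha)$.

## 7. Complexity of Synthesis

### 7.1 Computing the Exponent

Honest cycles need separate care, because P1 can stay in them without producing any evidence.

An *overt end component* is a subset of $D$, with a nonempty set of overt actions at each state, such that these actions stay in the subset and make it strongly connected. The maximal ones are disjoint and computable in polynomial time (Baier & Katoen, 2008, Section 10.6). Call their actions *internal*. Call an observation *internal* at $u$ if an internal action at $u$ can produce it. The maximal components and the remaining single states partition $D$ into *classes*.

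By (1), an internal action at a minimizer of $w$ in a component leads only to minimizers. So $w$ is constant on each component, and internal actions are optimal.

**Lemma 8.** Let $H=(2/p)^n$. There is $\varphi:D\to[1,H]$, constant on classes and extended by zero, such that the following is a bet at every $u\in D$:
$$r_0(e)=1\ \text{ for internal }e,\qquad r_0(e)=\frac{1+\varphi(\Delta(u,e))}{\varphi(u)}\ \text{ for other plausible }e.$$

*Proof.* Remove the classes one at a time. At each step choose a class in which every non-internal overt action has a successor outside the union of the remaining classes. Such a class exists. Otherwise each remaining class would have a non-internal overt action staying in that union. A bottom strongly connected component of the resulting graph on classes would then give an overt end component containing a non-internal action.

Give rank $i$ to the $i$-th removed class and rank $0$ to $V\setminus D$. Put $\varphi=H(1-(p/2)^i)$ on rank $i$. Take a non-internal overt action at a state $u$ of rank $i$, and condition on a non-internal observation. The rank falls with probability at least $p$. So the conditional mean of $\varphi$ at the successor is at most
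$$H\big(1-2(p/2)^i\big)\le\varphi(u)-1.$$
This gives the bet inequality. For internal actions it holds with equality. ∎

**Theorem 3.** Suppose the hypergame is given explicitly with rational probabilities, together with $D$ and the optimal actions. For $v\in D$, the exponent $\theta(v)$ can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. If $\mathrm{val}$ is rational and given, then $D$ and the optimal actions can themselves be computed in polynomial time.

*Proof.* The last claim holds because the least solution of (1) is found by linear programming.

Let $k=\max\{4,\lceil3/\varepsilon\rceil\}$ and $\delta=1/k$. Put $R=(4H^2\Lambda^n)^k$ and $N=4R\Lambda^{nk}$.

For each $\theta\in\{\delta,2\delta,\dots,1-\delta\}$, introduce variables $x(u)\in[0,N]$ for $u\in D$, and $z(u,e)\ge0$ for plausible $e$. Require that $x$ is constant on classes and that $z(u,e)=x(u)$ for internal $e$. Maximize $x(v)$ subject to

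$$\sum_eP(e\mid u,a)\,z(u,e)\le x(u)\qquad(a\text{ overt}),\tag{3}$$

$$\sum_{e\text{ non-terminal}}P(e\mid u,a)\,z(u,e)^\theta\,x(\Delta(u,e))^{1-\theta}\ge x(u)-1\qquad(a\text{ optimal}).\tag{4}$$

The feasible set is convex, and all its coordinates are at most $N/p$. After the equalities are eliminated, it contains the ball of radius $1/16$ centered at the point where $x=1/2$ and the free $z$ equal $1/4$. The constraints can be evaluated to any precision in polynomial time, and (4) has constant slack on this ball. Since $\log N$ is polynomial, the ellipsoid method finds the optimum within $1$ in polynomial time (Grötschel, Lovász, & Schrijver, 1988, Section 4.3).

**Case I: $\theta\ge\theta(v)+2\delta$.** We show that the optimum is at least $4R$. Take $g$ from Lemma 6, with maximizing bets $r_u$. Suppose $u$ maximizes $g$ on a component and $g(u)>0$. For an internal action $a$,

$$g(u)\le L_\theta(u,a,r_u,g)\le g(u)\Big(\sum_eP(e\mid u,a)\,r_u(e)\Big)^\theta\le g(u).$$

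Equality forces $r_u(e)=1$ and $g(\Delta(u,e))=g(u)$ for all internal $e$. By strong connectivity, this holds throughout the component. Hence $x=Ng^{1/(1-\theta)}$ and $z(u,e)=r_u(e)x(u)$ are feasible. They give $x(v)\ge N\Lambda^{-nk}=4R$.

**Case II: $\theta+2\delta<\theta(v)$.** We show that the optimum is at most $R$. Take a $(\theta+2\delta)$-stealthy set $U\ni v$ and a feasible pair $(x,z)$. Put $g=x^{1-\theta}\varphi^{-\delta}$ on $U$, and $R_0=4H\Lambda$.

Suppose $g(u)>R_0$, so that $x(u)>R_0$. By (3), $r=z(u,\cdot)/x(u)$ is a bet. By AM–GM and Lemma 8, so is $r'=(r^\theta r_0^\delta)^{1/(\theta+\delta)}$.

Fix $a\in A_U(u)$. Put $y(e)=z(u,e)^\theta x(\Delta(u,e))^{1-\theta}/x(u)$ for non-terminal $e$, and $y(e)=0$ otherwise. For a possible non-terminal $e$, consider the ratio
$$r'(e)^{\theta+\delta}\,g(\Delta(u,e))/g(u).$$
It equals $y(e)=1$ if $e$ is internal. Otherwise it is at least $(1+1/H)^\delta y(e)$.

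Let $m$ be the probability of a non-internal observation under $a$. Either $m=0$ or $m\ge p$. In the second case, (4) gives
$$\sum_{e\text{ non-internal}}P(e\mid u,a)\,y(e)\ge m-\frac1{R_0}\ge m\Big(1-\frac{\delta}{4H}\Big).$$
Also $(1+1/H)^\delta\ge1+\frac{\delta}{2H}$ and $(1+\frac{\delta}{2H})(1-\frac{\delta}{4H})\ge1$. So in both cases $L_{\theta+\delta}(u,a,r',g)\ge g(u)$.

We have shown that $g\le\max\{R_0,\Phi^U_{\theta+\delta}g\}$. Lemma 4(a), applied to $g/R_0$, gives $g(v)\le R_0\Lambda^{n-1}$. Hence $x(v)^{1-\theta}\le4H^2\Lambda^n$, and $x(v)\le R$.

Finally, output the least grid value of $\theta$ whose computed optimum exceeds $2R$, or $1$ if there is none. By the two cases, the output is within $3\delta$ of $\theta(v)$. ∎

### 7.2 A Known Audit

Kulkarni and Fu assume that P1 knows P2's inference mechanism exactly. We now show that the analogous problem for audits has no algorithm.

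A *two-ratio audit* is specified by an honest memoryless strategy $\pi_0$ and two memoryless strategies $\pi_1,\pi_2$, all rational. It raises the alarm when the likelihood ratio of the observed history under $\pi_1$ or $\pi_2$, relative to $\pi_0$, exceeds $4$.

**Theorem 4.** It is undecidable whether P1 can win almost surely against an opponent who runs a given two-ratio audit and uses (F2) after the alarm. This holds for turn-based games with rational probabilities, no signals, a one-vertex inference graph and two private actions.

*Proof.* We reduce from halting of two-counter machines started with zero counters (Minsky, 1967). Checking zero tests by random challenges is a standard device; see Abdulla et al. (2016) for MDPs with counters. Here both counters are stored in one bounded number.

*Gadgets.* For rational $q_1,q_2\in(0,2]$, the gadget $(q_1,q_2)$ is a P1 state with three actions:

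- the only overt action continues with probability $1/2$, and otherwise enters a non-final sink;
- the private action $c$ always continues;
- the private action $c'$ always enters the sink.

The strategy $\pi_i$, for $i=1,2$, plays $c$ with probability $q_i/2$ and $c'$ otherwise. So continuing multiplies the $i$-th ratio by $q_i$. At all other states, the three strategies are uniform on the public actions.

*Counters.* During the simulation the two ratios are $y$ and $1/y$, where $y=(3/2)^i(5/4)^j2^m$ and $i,j$ are the counters. An increment or decrement multiplies $y$ by the appropriate factor $q$, using the gadget $(q,1/q)$. After each such operation, P1 chooses by a public action to multiply $y$ by $1/2$, $1$ or $2$. She can always return $y$ to $[1,2)$ without an alarm.

*Checks.* A check consists of two gadgets $(2,2)$ followed by the state $s_2$ of Example 2, with $c$ as the action that wins at $s_1$. The ratios become $4y$ and $4/y$, so the alarm is avoided exactly when $y=1$. By unique factorization this requires $i=j=0$. Conversely, $i=j=0$ and $y\in[1,2)$ give $y=1$.

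The only route to $F$ passes through $s_2$. So every simulation state has value $0$, and an alarm there makes P1 lose. If she reaches $s_2$ without an alarm, she wins almost surely. P2 believes that $F$ is unreachable, so all his actions are permissive, and we let $\mu$ be uniform.

*Simulation.* By inserting redundant tests, assume that an infinite computation makes infinitely many zero tests. Halting leads to the sink. At a test, P1 announces by a public move that the counter is zero or positive. P2 either accepts, in which case the simulation follows the announcement, or challenges.

- If "zero" is challenged, P1 may decrement the other counter any number of times and then enter a check.
- If "positive" is challenged, she must decrement the tested counter once. She may then decrement either counter any number of times and enter a check.

If her earlier announcements were true and she keeps $y$ normalized, she can pass a challenge of a true announcement. She can never pass a challenge of her first false one.

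If the machine does not halt, P1 announces truthfully and plays $c$ in every gadget. She is almost surely challenged, and then wins almost surely. Suppose instead that the machine halts. A first false announcement loses with probability at least $1/2$, so an almost-sure winning strategy never makes one. But then, with positive probability, no challenge occurs during the finite computation, and she loses. ∎

## 8. Conclusion

We have extended the synthesis of deceptive strategies to concurrent stochastic reachability games in which P2 sees the states but need not see P1's actions. When his behavior before an alarm is known and memoryless, the level-zero value is the value of an MDP. Wherever deception helps, auditing at level $\alpha$ removes $\alpha^{\theta(v)}$ of that value, up to polylogarithmic factors. For explicit rational data the exponent can be approximated efficiently, although almost-sure synthesis against one specified audit is undecidable.

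Three questions remain open. The first is the exact power of the logarithm in Theorem 2. The second is whether Theorem 4 holds with a single likelihood ratio. The third is whether an exponent exists when P2 also has partial observation of the states.
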